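# On the Complete Independence Structure of Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum-product network (SPN) becomes a latent variable model when every sum node is given a latent variable. Peharz, Gens, Pernkopf and Domingos made this precise by augmenting the network, and proved one conditional independence for each sum node. We determine all conditional and context-specific independencies that hold for every choice of sum-weights. Every other statement fails for almost all weights, and already fails when just one sum node makes a random choice between two children. For univariate leaves of full support and positive twin-weights, any two sets of variables have at most one minimal separator, and explaining away never occurs. We compute this separator in linear time for a pair of variables, and we find all independencies of a given context in linear time. With indicator leaves, deciding conditional independence is coNP-complete in general and takes quadratic time for structured networks. We also identify the minimal Bayesian network of an augmented SPN, and show that in general no Bayesian network captures all its independencies.

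## 1 Introduction

Sum-product networks (SPNs) build distributions from nested mixtures and factorizations, and they permit exact marginalization in linear time [1]. Their independence structure is less well understood than that of Bayesian networks (BNs). In a BN, d-separation identifies exactly the conditional independencies that hold for all parameters [2], [3], and in the discrete case almost all parameters produce no others [4].

The simplest SPN suggests what a corresponding criterion should look like. Consider the mixture

$$p(X_1,X_2)=w\,D_0(X_1)E_0(X_2)+(1-w)\,D_1(X_1)E_1(X_2).$$

It differs from the product of its marginals by $w(1-w)(D_0-D_1)(E_0-E_1)$. For $0<w<1$, the variables are therefore dependent exactly when switching between the components changes the distributions of both.

A general SPN has many sum nodes, each with its own latent variable (LV). Peharz et al. [5] defined a joint distribution of the model variables and the LVs, the *augmented SPN*. Their Theorem 1 states that each LV is independent of its non-descendants given the LVs of all sums above it, and that its conditional distribution is given by the weights or the twin-weights of its sum. This yields a BN for the augmented SPN. It leaves open which other independencies hold.

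In this paper we answer that question. We show that the two-component calculation above accounts for all dependence in an SPN, whatever its depth and however its nodes are shared. The resulting criterion is sound and complete for arbitrary sets of model variables and LVs, arbitrary leaves and arbitrary twin-weights. We also give algorithms for it that avoid constructing the augmented SPN, whose size can be quadratic.

The rest of this section fixes notation and reviews earlier work. Section 2 presents the criterion and its consequences for the BN interpretation. Section 3 treats context-specific independence, and Section 4 the complexity of deciding conditional independence. Section 5 concludes. The proofs are in the Appendix.

### 1.1 Background and Notation

Random variables (RVs) are discrete or real-valued, and densities refer to counting or Lebesgue measure. Throughout, $\mathbf A,\mathbf B,\mathbf C$ are disjoint sets of RVs.

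An SPN $\mathcal S$ is a rooted acyclic directed graph of sums, products and leaves. Its size $|\mathcal S|$ is its number of nodes and edges. Each leaf is a normalized density over a non-empty set of RVs. The *scope* $\mathrm{sc}(N)$ of a node consists of the RVs of the leaves below it. All SPNs are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). A node counts as its own ancestor and descendant.

A sum $S$ has $K_S\ge2$ outgoing edges, possibly parallel. Edge $(S,k)$ leads to the child $S[k]$ and has weight $w_{S,k}\ge0$, where $\sum_k w_{S,k}=1$. We keep the graph and the leaves fixed and write $p_w$ for the distribution with weights $w$. "Almost all weights" refers to Lebesgue measure on the product of the weight simplices.

A *choice vector* $u$ selects an edge $u_S$ at every sum $S$. Starting at $N$ and following all product edges and the selected sum edges gives the *induced tree* $T_N(u)$. For the root we write $T(u)$. Two facts follow from completeness, decomposability and acyclicity.

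- **(T1)** $T_N(u)$ is a tree whose leaf scopes partition $\mathrm{sc}(N)$. If two of its nodes have intersecting scopes, then one lies below the other.
- **(T2)** $T_N(u)$ depends only on the entries of descendants of $N$. Any path from $M$ to $N$ can be made part of $T_M(u)$, without altering $T_N(u)$, by setting the entries along the path.

Let $p_u$ be the product of the leaves of $T(u)$. Let $U$ have independent entries with $\Pr(U_S=k)=w_{S,k}$. Induction over the nodes gives the familiar expansion into induced trees [6],

$$p_w=\mathbb E\,[p_U]. \tag{1}$$

Let $\mathcal S$ be an SPN over *model RVs* $\mathbf X$. The *augmented SPN* $\mathcal S'$ of [5] adds an LV $Z_S$ with states $1,\dots,K_S$ for each sum $S$. It inserts a product on every edge $(S,k)$. This product receives as children the indicator of $Z_S=k$, and the *twin* of every sum $Q\ne S$ that is a descendant of $S$ but not of $S[k]$. The twin of $Q$ is a distribution $\bar w_Q$ for $Z_Q$, whose entries are the *twin-weights*. The result is complete and decomposable and has the original marginal on $\mathbf X$ [5, Proposition 1].

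We fix the twin-weights arbitrarily and regard each twin as a leaf. Then $\mathcal S$ and $\mathcal S'$ have the same sums and choice vectors. Under $u$, the leaf of $Z_S$ is the indicator of $u_S$ if $S\in T(u)$, and is $\bar w_S$ otherwise.

A *context* is a value $\mathbf c$ of $\mathbf C$ at which all leaf marginals are finite, as is the case for almost every value. We write $\mathbf A\perp\mathbf B\mid\mathbf c$ if $p(\mathbf c)=0$ or if $\mathbf A$ and $\mathbf B$ are independent under $p(\cdot\mid\mathbf c)$. The statement $\mathbf A\perp\mathbf B\mid\mathbf C$ means that this holds for almost every $\mathbf c$.

### 1.2 Related Work

Zhao et al. [7] represent an SPN by a bipartite BN, and Peharz et al. [5] by the BN described above. Butz et al. [8] group sum nodes into common LVs and aim at a minimal independence map (I-map). We return to their work in Section 2.2. Kisa et al. [9] prove a context-specific Markov property for probabilistic sentential decision diagrams. Zhang et al. [10] associate a tree-shaped BN with a structured circuit, using one LV per scope. These results give sufficient conditions for independence. To our knowledge, no complete criterion for SPNs or augmented SPNs was known.

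The closest complete criterion is due to Thwaites and Smith [11]. It concerns simple chain event graphs, which generate a single path and have no product nodes. They characterize independence between the variables attached to two vertices by cut vertices, and they condition on suitable events by passing to a subgraph. Theorem 3 is an SPN counterpart of their result. Theorems 1 and 2 need a further step, the reduction to a single switch, which lets us treat exponentially many contexts at once.

We use several known techniques. The polynomial argument for almost all weights follows Meek [4]. Lemma 3 adapts the removal of redundant tests from decision diagrams [12]. Theorem 4 uses the recursion over pairs of nodes known from structured circuits [13], and the usual reason why conjoining two decomposable circuits is hard [14].

## 2 Conditional Independencies

### 2.1 Switches and Separation

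This subsection applies to any SPN with fixed leaves, and hence to $\mathcal S'$.

**Definition 1 (Switch).** A *switch at* $S$ is a pair of choice vectors $u,u'$ that differ exactly in the entry of $S$, with $S\in T(u)$. It *connects* $\mathbf A$ and $\mathbf B$ at $\mathbf c$ if $p_u(\mathbf c)$ and $p_{u'}(\mathbf c)$ are positive and

$$p_u(\mathbf A\mid\mathbf c)\ne p_{u'}(\mathbf A\mid\mathbf c),\qquad p_u(\mathbf B\mid\mathbf c)\ne p_{u'}(\mathbf B\mid\mathbf c)$$

as distributions.

**Definition 2 (Separation).** $\mathbf A$ and $\mathbf B$ are *separated at* $\mathbf c$ if

- (a) $\mathbf A\perp\mathbf B\mid\mathbf c$ holds under every $p_u$, and
- (b) no switch connects $\mathbf A$ and $\mathbf B$ at $\mathbf c$.

They are *separated by* $\mathbf C$ if they are separated at almost every $\mathbf c$.

Since $p_u$ is a product of leaves, condition (a) only excludes dependence inside a multivariate leaf. We can now state the main result.

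**Theorem 1.** *For every SPN with fixed leaves, and in particular for every augmented SPN with fixed twin-weights, the following are equivalent.*

1. *$\mathbf A\perp\mathbf B\mid\mathbf C$ holds for all weights.*
2. *$\mathbf A\perp\mathbf B\mid\mathbf C$ holds for a set of weights of positive measure.*
3. *$\mathbf A$ and $\mathbf B$ are separated by $\mathbf C$.*

*The same equivalence holds with any single context $\mathbf c$ in place of $\mathbf C$.*

There are finitely many triples $(\mathbf A,\mathbf B,\mathbf C)$. Thus, for almost all weights, the conditional independencies of $p_w$ are exactly the separations.

That single switches suffice is a special property of SPNs, and it fails for general mixtures of the form (1). For two independent fair bits, the events "both are 1" and "both are 0" are dependent, although no flip of a single bit affects both events.

Theorem 1 of [5] is the case where $\mathbf A=\{Z_S\}$, the set $\mathbf C$ contains the LVs of the proper ancestors of $S$, and $\mathbf B$ contains the remaining RVs outside the scope of $S$ in $\mathcal S'$. Condition (a) holds because $Z_S$ has its own leaves. A switch that alters the leaf of $Z_S$ is at $S$ or at a proper ancestor. In the first case it leaves $\mathbf B$ untouched, and in the second $p_u(\mathbf c)p_{u'}(\mathbf c)=0$. The conditional distribution of $Z_S$ is $w_S$ or $\bar w_S$, since $\mathbf C$ determines whether $S\in T(U)$ and is independent of $U_S$.

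For univariate leaves, the contexts disappear from the criterion. A switch then assigns two leaves to each RV $V$. We say that it *changes* $V$ if these are different distributions. We say that $V$ *reveals* the switch if their supports are disjoint up to a null set.

**Corollary 1.** *Suppose that all leaves are univariate. Then $\mathbf A\perp\mathbf B\mid\mathbf C$ holds for all weights if and only if every switch that changes a member of $\mathbf A$ and a member of $\mathbf B$ is revealed by a member of $\mathbf C$.*

### 2.2 Minimal Separators and the BN Interpretation

We call an augmented SPN *regular* if its leaves are univariate and its twin-weights are positive, for instance uniform. A model RV is *overlapping* if the supports of any two of its leaves intersect in positive measure. This holds for Gaussian leaves and for positive categorical leaves.

**Definition 3 (Fork).** A sum is a *fork* for $(\mathbf A,\mathbf B)$ if some switch at it changes a member of $\mathbf A$ and a member of $\mathbf B$. The set of the LVs of all forks is denoted by $\mathbf F(\mathbf A,\mathbf B)$.

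**Theorem 2.** *Let $\mathcal S'$ be regular and let all model RVs in $\mathbf C$ be overlapping. Then $\mathbf A\perp\mathbf B\mid\mathbf C$ holds for all weights if*

$$\mathbf F(\mathbf A,\mathbf B)\subseteq\mathbf C,$$

*and otherwise it fails for almost all weights.*

Suppose that all model RVs are overlapping. If $\mathbf F(\mathbf A,\mathbf B)$ meets $\mathbf A\cup\mathbf B$, then no set separates $\mathbf A$ and $\mathbf B$. Otherwise it is their unique minimal separator. Enlarging a separator preserves independence, so there is no explaining away. Observing model RVs neither creates nor destroys a separation.

The theorem also determines the sparsest BN. Order the RVs so that the LVs come first, with ancestors before descendants, and put

$$\mathrm{Pa}(V)=\{Z_S\ne V:\text{ some switch at }S\text{ changes }V\}.$$

**Proposition 1.** *Let $\mathcal S'$ be regular, with overlapping model RVs. The graph with parent sets $\mathrm{Pa}(V)$ is an I-map for all weights. For almost all weights, it is contained in every I-map compatible with the order. Each parent set can be computed in time $O(|\mathcal S|)$.*

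Definition 7 and Lemma 8 in the arXiv version of [8] discard an ancestor of a sum $Q$ when all its children reach the same members of $\{Q,\text{twin of }Q\}$. With one LV per sum, this discards too much. Let the root $R$ have two sum children $S_1,S_2$, each with the same two sum children $Q_1,Q_2$. Both children of $R$ reach $Q_1$ and its twin. Yet, given $Z_{S_1}=1$ and $Z_{S_2}=2$, the value of $Z_R$ decides whether $Z_{Q_1}$ follows $w_{Q_1}$ or $\bar w_{Q_1}$. This remark does not concern the grouped LVs of [8].

Even the sparsest BN can miss independencies.

**Example.** Take distinct positive densities $D_0,D_1$ for $X_1$ and $E_0,E_1$ for $X_2$, and positive twin-weights. Let the root $R$ have two sum children, where

$$S_1\text{ mixes }D_0E_0\text{ and }D_1E_1,\qquad S_2\text{ mixes }D_0E_1\text{ and }D_1E_0.$$

Every switch at $R$ changes exactly one of $X_1,X_2$. Hence $\mathbf F(X_1,X_2)=\{Z_{S_1},Z_{S_2}\}=:\mathbf C$, and

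$$X_1\perp X_2\mid\mathbf C,\qquad X_1\perp X_2\mid\mathbf C\cup\{Z_R\}.$$

For almost all weights, however, both $X_1$ and $X_2$ depend on $Z_R$ given $\mathbf C$. This violates weak transitivity, which says that the two displayed statements imply $X_1\perp Z_R\mid\mathbf C$ or $X_2\perp Z_R\mid\mathbf C$. Both d-separation and undirected separation are weakly transitive [2]. Therefore no BN or Markov network, even with additional hidden nodes, has exactly the independencies of this augmented SPN as its separations.

## 3 Context-Specific Independencies

Within one context the structure is a partition of the RVs. Let $\mathcal S'$ be regular, and let $\mathbf c$ have positive density under positive weights. The model RVs need not be overlapping. Here and in all algorithms, we assume that leaves of $\mathcal S$ with equal distributions have been merged. Running times count operations on words of $O(\log|\mathcal S|)$ bits.

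We obtain the *pruned graph* $\mathcal G_{\mathbf c}$ from the original SPN as follows. Delete the leaves that vanish at $\mathbf c$, and the edges $(S,k)$ for which $\mathbf c$ gives $Z_S$ a value other than $k$. Working upwards, delete every product that has lost a child and every sum that has lost all its edges. Finally, delete all nodes that are unreachable from the root.

**Definition 4 (Anchor).** A node of $\mathcal G_{\mathbf c}$ is *forced* if it belongs to every induced tree of $\mathcal G_{\mathbf c}$. It *covers* the model RVs in its scope and the LVs of its descendants in $\mathcal G_{\mathbf c}$. The *anchor* of an RV is the lowest forced node that covers it.

By (T1), the forced nodes covering an RV form a chain. We partition the RVs outside $\mathbf C$ into *blocks* according to their anchors. The LV of a deleted sum has no anchor and forms its own block.

**Theorem 3.** *Given $\mathbf c$, the blocks are mutually independent for all weights with $p_w(\mathbf c)>0$. For almost all weights, any two RVs of the same block are dependent given $\mathbf c$. Once the vanishing leaves are known, all blocks can be computed in total time $O(|\mathcal S|)$.*

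In particular, $\mathbf A\perp\mathbf B\mid\mathbf c$ holds for all weights if and only if no block meets both sets.

## 4 Deciding Conditional Independence

A statement $\mathbf A\perp\mathbf B\mid\mathbf C$ can involve exponentially many contexts and switches. Nevertheless, the criterion of Theorem 2 is tractable. In part 2 below, we assume that two leaves can be tested for disjoint supports in constant time.

**Theorem 4.** *Let $\mathcal S$ have univariate leaves, and let $\mathbf A,\mathbf B,\mathbf C$ consist of model RVs and LVs.*

1. *If $\mathcal S'$ is regular, then $\mathbf F(\mathbf A,\mathbf B)$ can be computed deterministically in time $O(|\mathbf A||\mathbf B||\mathcal S|)$. It can also be computed in time $O(|\mathcal S|^2)$ with error probability $O(1/|\mathcal S|)$.*
2. *Suppose that $\mathcal S$ is structured: its products are binary, and products of equal scope split that scope in the same way. Then, for arbitrary supports and twin-weights, separation can be decided in time $O(|\mathcal S|^2)$.*
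3. *For general graphs, with leaves and twins given as rational tables, deciding separation is coNP-complete. It is hard already for SPNs of depth four with indicator leaves, when $|\mathbf A|=|\mathbf B|=1$ and the statement involves only model RVs.*

The hardness thus requires both zeros in the leaves and products that split scopes in different ways.

## 5 Conclusion

We extended the local independence theorem of Peharz et al. to a sound and complete criterion for all conditional and context-specific independencies of SPNs and their augmentations. For regular networks with overlapping leaves, the criterion gives unique minimal separators and a unique minimal BN for the natural order, both efficiently computable.

Completeness refers to weights that vary freely while leaves and twin-weights stay fixed. If parameters are tied, for example by setting the twin-weights equal to the sum-weights, all our independencies remain valid, but further ones can appear. We do not characterize those. We also leave open whether $\mathbf F(\mathbf A,\mathbf B)$ can be computed in linear time for large sets.

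## Appendix A: Proofs

### A.1 Auxiliary Lemmas

In this subsection, leaves may be arbitrary probability measures and sums may have a single edge. Let $f^{\mathbf A}_N(u)$ be the marginal on $\mathbf A\cap\mathrm{sc}(N)$ of the product of the leaves of $T_N(u)$. We regard $f^{\mathbf A}_N$ as a function of $u$, and omit $N$ for the root. By (T1),

$$M\in T_N(u)\quad\Longrightarrow\quad f^{\mathbf A}_M(u)\text{ is the marginal of }f^{\mathbf A}_N(u)\text{ on }\mathbf A\cap\mathrm{sc}(M). \tag{2}$$

A sum is *$\mathbf A$-active* if the functions $f^{\mathbf A}_{S[k]}$ of its children are not all equal. It is *doubly active* if it is both $\mathbf A$-active and $\mathbf B$-active.

**Lemma 1.** *The function $f^{\mathbf A}_N$ depends on the entry $u_S$ if and only if $S$ is an $\mathbf A$-active descendant of $N$.*

*Proof.* "Only if" follows by induction. The function of a leaf is constant, and that of a product is the product of the functions of its children. An inactive sum has the common function of its children. An active sum adds dependence on its own entry only.

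Conversely, choose $u,k,l$ with $f^{\mathbf A}_{S[k]}(u)\ne f^{\mathbf A}_{S[l]}(u)$. By (T2), we may assume that $S\in T_N(u)$. By (2), the choices $u_S=k$ and $u_S=l$ give different values of $f^{\mathbf A}_N$. ∎

Call two ordered pairs *skew* if they differ in both coordinates. We use the following observation.

**(P)** A list of pairs in which neither coordinate is constant contains two skew pairs, and they can be found in linear time.

Indeed, either some pair is skew to the first one, or there are a pair differing from the first only in the first coordinate and a pair differing from it only in the second. These two are skew.

**Lemma 2.**

1. *Let the scopes of $N$ and $M$ have the same intersection with $\mathbf A\cup\mathbf B$, and let neither node have a doubly active descendant. If $f^{\mathbf A}_N\ne f^{\mathbf A}_M$ and $f^{\mathbf B}_N\ne f^{\mathbf B}_M$, then a single choice vector witnesses both inequalities.*
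2. *If some sum is doubly active, then some switch changes the values of both $f^{\mathbf A}$ and $f^{\mathbf B}$.*

*Proof.* For part 1, let $u^1$ and $u^2$ witness the two inequalities. Let $u$ agree with $u^1$ on the $\mathbf A$-active sums and with $u^2$ elsewhere. Then $u$ agrees with $u^2$ on all $\mathbf B$-active descendants of $N$ and $M$. By Lemma 1, $u$ witnesses both inequalities.

For part 2, choose a doubly active sum $R$ with no doubly active proper descendant. By (P), it has children $R[k],R[l]$ that differ in both functions. Part 1 gives a common witness $u$, and by (T2) we may assume that $R\in T(u)$. By (2), switching $u_R$ between $k$ and $l$ changes both $f^{\mathbf A}$ and $f^{\mathbf B}$. ∎

Now let the leaves be univariate. For $V\in\mathrm{sc}(N)$, define the *representative* $r_V(N)$ from the bottom up:

- A leaf is represented by its distribution.
- A product has the representative of its child that contains $V$.
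- A sum has the common representative of its children if these agree. Otherwise it represents itself.

**Lemma 3.** *We have $f^V_N=f^V_M$ if and only if $r_V(N)=r_V(M)$. A sum containing $V$ is $V$-active if and only if it represents itself. If $r_V(N)$ is a sum, then it belongs to $T_N(u)$ for all $u$.*

*Proof.* By construction, a node has the same function as its representative. Distinct leaf distributions give distinct constant functions, and the function of an active sum is not constant by Lemma 1. Of two distinct active sums, one is not a descendant of the other. By Lemma 1, its entry affects its own function and not the other one. Thus distinct leaf distributions and active sums have pairwise distinct functions. The first two claims now follow by induction from the leaves upwards. The last follows directly from the recursion. ∎

### A.2 Proof of Theorem 1

Fix a context $\mathbf c$. For measurable sets $E$ and $F$ of values of $\mathbf A$ and $\mathbf B$, put

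$$\Delta_{E,F}(w)=p_w(E,F,\mathbf c)\,p_w(\mathbf c)-p_w(E,\mathbf c)\,p_w(F,\mathbf c).$$

By (1), this is a polynomial in $w$. The statement $\mathbf A\perp\mathbf B\mid\mathbf c$ holds at $w$ exactly when all these polynomials vanish there. The implication 1 ⇒ 2 is trivial.

**2 ⇒ 3.** Suppose that separation fails. If (a) fails for $u$, then some $\Delta_{E,F}$ is non-zero at the deterministic weights that select $u$. Otherwise (a) holds and some switch $u,u'$ connects $\mathbf A$ and $\mathbf B$. Since $u$ and $u'$ differ in one entry, there are weights with $p_w=(p_u+p_{u'})/2$. Using (a), at these weights

$$\Delta_{E,F}=\tfrac14\,p_u(\mathbf c)\,p_{u'}(\mathbf c)\,\big(p_u(E\mid\mathbf c)-p_{u'}(E\mid\mathbf c)\big)\big(p_u(F\mid\mathbf c)-p_{u'}(F\mid\mathbf c)\big),$$

which is non-zero for suitable $E,F$. In both cases some $\Delta_{E,F}$ does not vanish identically on the product of simplices, so its zero set has measure zero.

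**3 ⇒ 1.** By continuity, it suffices to consider positive weights. Let $\ell(N)$ be the value of node $N$ under evidence $\mathbf c$. Whether $\ell(N)>0$ does not depend on the positive weights chosen. If the root has value zero, there is nothing to prove.

Otherwise, form the *conditioned network*. It consists of the paths from the root that use only nodes with $\ell>0$, with every leaf conditioned on $\mathbf c$. Give it the weights

$$w'_{S,k}=w_{S,k}\,\ell(S[k])/\ell(S).$$

By induction, each of its nodes computes the distribution of the original node conditioned on $\mathbf c$. Its choice vectors, extended arbitrarily to the deleted sums, satisfy $p_u(\mathbf c)>0$ and yield the distribution $p_u(\cdot\mid\mathbf c)$.

We apply A.1 to the conditioned network. By (b), no switch changes both $f^{\mathbf A}$ and $f^{\mathbf B}$. By Lemma 2, no sum is doubly active. By Lemma 1, the two functions depend on disjoint sets of entries. Let $U'$ have independent entries distributed according to $w'$. Then (1) and (a) give

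$$p_w(E,F\mid\mathbf c)=\mathbb E\big[f^{\mathbf A}(U')(E)\,f^{\mathbf B}(U')(F)\big]=p_w(E\mid\mathbf c)\,p_w(F\mid\mathbf c).$$

This proves the theorem for a single context.

For the set $\mathbf C$, the implications 3 ⇒ 1 ⇒ 2 follow at once. Suppose that independence holds on a set $\Omega$ of weights of positive measure. For each $w\in\Omega$, the non-negative measurable function

$$d(w,\mathbf c)=\int\big|p_w(\mathbf a,\mathbf b,\mathbf c)\,p_w(\mathbf c)-p_w(\mathbf a,\mathbf c)\,p_w(\mathbf b,\mathbf c)\big|\,d\mathbf a\,d\mathbf b$$

vanishes for almost every $\mathbf c$. By Tonelli's theorem, for almost every $\mathbf c$ it vanishes for almost every $w\in\Omega$. The single-context result gives separation at each such $\mathbf c$. ∎

### A.3 Proofs of Corollary 1, Theorem 2 and Proposition 1

*Corollary 1.* Each $p_u$ is fully factorized. Hence (a) holds, and $p_u(\mathbf A\mid\mathbf c)$ is the product of the leaves of the members of $\mathbf A$. A switch alters this product exactly when it changes one of these members. The same holds for $\mathbf B$. The set $\{\mathbf c:p_u(\mathbf c)p_{u'}(\mathbf c)>0\}$ is a Cartesian product, and it has positive measure exactly when no member of $\mathbf C$ reveals the switch. There are finitely many switches, so the claim follows from Theorem 1. ∎

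*Theorem 2.* A switch at $S$ gives $Z_S$ two different indicators, so $Z_S$ reveals it. For $Q\ne S$, each of the two leaves of $Z_Q$ is the indicator of $u_Q=u'_Q$ or the twin. Both are positive at $u_Q$, so $Z_Q$ does not reveal the switch. Neither does an overlapping model RV. Now apply Corollary 1 and Theorem 1. ∎

*Proposition 1.* Apart from model RVs, a switch at $S$ changes only LVs of descendants of $S$. Thus it changes no predecessor of $Z_S$, and $\mathrm{Pa}(V)$ consists of predecessors of $V$.

Split the predecessors of $V$ into two sets $\mathbf B$ and $\mathbf C$. By the preceding remark, $\mathbf F(V,\mathbf B)\subseteq\mathrm{Pa}(V)$. Moreover, $\mathrm{Pa}(V)\cap\mathbf B\subseteq\mathbf F(V,\mathbf B)$, since every switch at $S$ changes $Z_S$. By Theorem 2, $V\perp\mathbf B\mid\mathbf C$ holds for all weights if $\mathrm{Pa}(V)\subseteq\mathbf C$, and fails for almost all weights otherwise. A graph compatible with the order is an I-map exactly when each RV is independent of its other predecessors given its parents [2]. This proves the first two claims.

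By Lemma 1, $\mathrm{Pa}(V)$ consists of the LVs of the $V$-active sums, apart from $V$ itself. Augmenting $\mathcal S$ with the indicators and twins of only a bounded number of LVs takes linear time. In the network so augmented for $V$, Lemma 3 finds the active sums in one pass. ∎

### A.4 Proof of Theorem 3

Consider the conditioned network of $\mathcal S'$ from A.2. Since the twins are positive, it is $\mathcal G_{\mathbf c}$ together with the inserted products, indicators and twins. Activity refers to this network, and ancestry to $\mathcal G_{\mathbf c}$. Let $a(N)$ be the lowest forced ancestor of $N$.

**Independence.** Let $Q$ be $V$-active. Then $Q$ covers $V$, so $V$ has an anchor $R$. We claim that $a(Q)=R$.

By (T1), the leaf of $V$ under $u$ is determined by $T_R(u)$. For $V=Z_S$ this holds because $S$, if it occurs in $T(u)$, occurs below $R$. By Lemma 1, $Q$ is therefore a descendant of $R$. Every forced ancestor of $Q$ covers $V$, so $R$ is the lowest one. This proves the claim.

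By Lemma 1, the leaves of different blocks are thus functions of disjoint sets of entries of $U'$. Given $U'$, all RVs are independent. Hence the blocks are mutually independent for positive weights, and by continuity whenever $p_w(\mathbf c)>0$.

**Dependence.** Let $V\ne W$ have the same anchor $R$. A leaf covers only one RV, and a forced product that covers $V$ has a forced child that covers $V$. So $R$ is a sum.

Suppose that $V\ne Z_R$. Then $f^V$ is not constant. For a model RV, a constant leaf would be forced and lower than $R$. For $V=Z_S$, the sum $S$ is not forced, so $V$ receives an indicator in some trees and its twin in others. These differ because the twin is positive and $K_S\ge2$. By Lemma 3, $r_V(\text{root})$ is a forced $V$-active sum $Q$. The claim above gives $R=a(Q)=Q$, so $R$ is $V$-active.

If $V=Z_R$, the same argument shows that $R$ is $W$-active. It then has at least two edges in $\mathcal G_{\mathbf c}$ and is also $Z_R$-active. By symmetry, $R$ is doubly active in all cases. Lemma 2 gives a switch that connects $V$ and $W$ at $\mathbf c$, and Theorem 1 applies.

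**Running time.** Pruning takes linear time. To find the forced nodes, we construct positive weights under which all visiting probabilities have a small common denominator.

Let $m$ be the number of sum edges of $\mathcal G_{\mathbf c}$. If $m=0$, all nodes are forced. Otherwise fix a spanning tree directed away from the root. For each sum edge, take the path in this tree to its tail, followed by the edge itself. Let $n(e)$ count how many of these $m$ paths use the edge $e$. All counts are obtained from subtree sums in linear time, and $n(e)\ge1$ for sum edges.

Send $\varphi(\text{root})=m$ units downwards, and let $\varphi(N)$ be the total that arrives at $N$. A product sends $\varphi(N)$ along each of its edges. A sum sends $n(e)$ along each edge $e$ and adds the remainder to its first edge. By induction, $\varphi(N)$ is at least the number of paths that visit $N$, so the remainder is non-negative.

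Take weights proportional to these amounts. An induced tree contains at most one edge into each node, so induction gives

$$\Pr(N\in T(U))=\varphi(N)/m.$$

In particular, all numbers are at most $m$. Since the weights are positive, $N$ is forced exactly when $\varphi(N)=m$.

If $N$ is not forced, then $a(N)=a(P)$ for any parent $P$. To see this, apply (T1) to an induced tree that contains the edge from $P$ to $N$. Thus one downward pass computes $a$. The anchor of $Z_S$ is $a(S)$. By (T1), the anchor of a model RV is $a(D)$ for any of its leaves $D$ in $\mathcal G_{\mathbf c}$. ∎

### A.5 Proof of Theorem 4

#### Part 1, deterministic algorithm

The set $\mathbf F(\mathbf A,\mathbf B)$ is the union of the sets $\mathbf F(V,W)$ with $V\in\mathbf A$ and $W\in\mathbf B$. It suffices to compute one of them in linear time. Augment $\mathcal S$ only for the LVs among $V,W$, and compute $r_V$ and $r_W$.

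Call a node *inner* if it has a doubly active descendant. By Lemma 1, every fork is inner. Every inner node has $V$ and $W$ in its scope, and an inner product has exactly one inner child.

Form a graph $\mathcal D$ from the inner nodes and the edges between them. In addition, redirect each edge from an inner sum to a non-inner child $N$ to the *point* $(r_V(N),r_W(N))$. Equal points are the same sink of $\mathcal D$.

**Step 1: $R$ is a fork if and only if $\mathcal D$ contains two paths from $R$ to skew points that share only $R$.**

Given a switch at $R$ that changes $V$ and $W$, follow its two choice vectors through $\mathcal D$. They agree at all sums other than $R$. If the end points had a common coordinate, Lemma 3 would show that $V$ or $W$ is unchanged. So the end points are skew. If the paths met again after $R$, they would end in the same point.

Conversely, let two such paths end with edges that originally led to the non-inner nodes $N$ and $M$. By Lemmas 3 and 2, we can set the entries of their descendants so that the leaves of both $V$ and $W$ differ. These descendants are non-inner. We can therefore also set the entries along the two paths, and along a path from the root to $R$. This gives the required switch.

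**Step 2: a test by gates.** Let $\Pi(N)$ be the set of points reachable from $N$. Let $H(N)$ be the graph on $\Pi(N)$ that joins skew points. If $N$ is inner, then $H(N)$ has an edge, by (P) applied to the children of a lowest doubly active descendant.

For skew points $(\alpha,\beta)$ and $(\alpha',\beta')$, call $(\alpha,\beta')$ and $(\alpha',\beta)$ their *corners*. Every point other than the corners is skew to one of the two given points, and the corners are skew to each other. Hence $H(N)$ has at most two components.

The *gate* of a component $K$ of $H(N)$ is the last vertex common to all paths from $N$ to $K$. The pair consisting of the gate and $K$ is a *piece* of $N$. A point $t$ has the single piece $(t,\{t\})$.

We claim that an inner node $R$ is a fork exactly when it is the gate of one of its pieces. If it is a fork, the two paths from Step 1 end in one component, whose gate must be $R$. Suppose it is not a fork. For a vertex $t\ne R$ reachable from $R$, let $\delta(t)$ be the first vertex after $R$ that lies on all paths from $R$ to $t$. For skew $t,t'\in\Pi(R)$, Step 1 and Menger's theorem give a vertex $d\ne R$ on all paths from $R$ to $\{t,t'\}$. Thus $\delta(t)=\delta(d)=\delta(t')$. So $\delta$ is constant on each component, and no gate equals $R$.

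**Step 3: recursion.** A component $K$ of $H(R)$ is the union of the point sets of those pieces of its children that meet $K$. If all these pieces are equal, then $R$ inherits that piece.

Otherwise the gate of $K$ is $R$. Indeed, suppose that $d\ne R$ lies on all paths from $R$ to $K$. Every child $N$ that reaches $K$ reaches $d$, so $K\subseteq\Pi(N)\subseteq\Pi(R)$. Thus $K$ is a component of $H(N)$. Its gate is the last vertex common to all paths from $d$ to $K$, which does not depend on $N$. So the pieces would all be equal.

**Step 4: implementation.** A *sample* of a point set $K$ is a subset with at least $\min(3,|K|)$ points, such that every point skew to a member of $K$ is skew to a member of the subset. A union of samples is a sample of the union, and a sample of a sample is a sample. If $K$ contains a skew pair, so does every sample, by two applications of the defining property.

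A set containing a skew pair can be reduced to a sample of at most four points in linear time. Keep the pair. For each corner, keep a point skew to it, if there is one. Then add a third point if one is needed.

We store each piece with such a sample, or with its single point. At an inner node $R$, use (P) to find a skew pair among the samples of the children. Let $O$ be the set of its corners. All pieces of the children that are not contained in $O$ belong to the component of this pair. The union $O'$ of the remaining pieces is empty or connected. If it is non-empty, it is a second component exactly when none of its points is skew to a point of the former pieces. Both tests can be made on the samples.

Singleton pieces are compared by their coordinates. Every other piece is created once, at its gate, and is compared by reference. Thus $R$ is processed in time proportional to its number of children, and the total time is $O(|\mathcal S|)$.

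#### Part 1, randomized algorithm

We work in the original SPN. Assign a separate indeterminate to each leaf of a model RV in $\mathbf A$, and an indeterminate $a_{S,k}$ to each edge with $Z_S\in\mathbf A$. Assign zero to all other leaves and edges. Let $\alpha_N(u)$ be the sum of the terms assigned to $T_N(u)$. Define $b_{S,k}$ and $\beta_N(u)$ in the same way for $\mathbf B$.

By regularity, a switch at $R$ between $k$ and $l$ changes members of both sets exactly when

$$\big(a_{R,k}+\alpha_{R[k]}(u)-a_{R,l}-\alpha_{R[l]}(u)\big)\big(b_{R,k}+\beta_{R[k]}(u)-b_{R,l}-\beta_{R[l]}(u)\big)\ne0.$$

This holds over any field. Let $\Phi_{R,k,l}$ be the expectation of this product at $u=U$. After substituting $w_{S,1}=1-\sum_{k>1}w_{S,k}$, it is a polynomial of degree at most $|\mathcal S|+2$ in the weights and the indeterminates. Deterministic weights recover each individual product. So $R$ is a fork exactly when some $\Phi_{R,k,l}$ is a non-zero polynomial.

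Evaluate at a uniformly random point over a prime field of size $\Theta(|\mathcal S|^3)$. A non-zero polynomial vanishes at such a point with probability at most its degree divided by the field size [15]. Hence some fork is missed with probability $O(1/|\mathcal S|)$.

One pass computes all means $\mathbb E[\alpha_N]$ and $\mathbb E[\beta_N]$. The values $h(N,M)=\mathbb E[\alpha_N\beta_M]$ are computed for all pairs of nodes as follows.

- If one node is a leaf, $h$ is the product of the means.
- If one node is a product, add the values of its children.
- If both are sums, condition on the entry of one that is not a proper descendant of the other. This replaces that node, or both nodes if $N=M$, by a child plus a constant.

Each pair costs time proportional to one plus the numbers of children of its two nodes, which totals $O(|\mathcal S|^2)$. Each of the $O(|\mathcal S|^2)$ values $\Phi_{R,k,l}$ then takes constant time.

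#### Part 2

Let $N,M$ be nodes of $\mathcal S$ with equal scope. Each of the trees $T_N(u)$ and $T_M(u)$ assigns a distribution to every model RV in this scope. Let it also assign to every $Z_Q$ the indicator of $u_Q$ if it contains $Q$, and $\bar w_Q$ otherwise.

Call $u$ *admissible* if no member of $\mathbf C$ receives two distributions with disjoint supports. The *type* of $u$ is the subset of $\{\mathbf A,\mathbf B\}$ that records which sets have a member receiving two different distributions. Let $\Theta(N,M)$ be the set of types of the admissible $u$. It has at most four elements and satisfies the following recursion.

- If $N=M$, it is $\{\emptyset\}$. For two leaves it is found directly.
- Suppose that $N\ne M$ and at least one is a sum. Then one of them, say $N$, is a sum that is not a descendant of the other, because proper descendants of a binary product have smaller scope. The entry $u_N=k$ can thus be chosen freely, and $Z_N$ receives the indicator of $k$ and $\bar w_N$. Discard $k$ if $Z_N\in\mathbf C$ and $\bar w_{N,k}=0$. For every other $k$, take the types in $\Theta(N[k],M)$, enlarged by the contribution of $Z_N$.
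- For two products, pair their children by scope. The two pairs have no descendants in common. So $\Theta(N,M)$ consists of the unions of a type of the first pair with a type of the second.

The table is filled in time $O(|\mathcal S|^2)$. By (T2) and Corollary 1, separation fails exactly when there are a sum $R$ with $Z_R\notin\mathbf C$, indices $k\ne l$, and a type in $\Theta(R[k],R[l])$ that equals $\{\mathbf A,\mathbf B\}$ after the change of $Z_R$ is included. This is also checked in quadratic time.

#### Part 3

By Corollary 1, a single switch certifies that separation fails, and it can be checked in polynomial time. So the problem is in coNP.

For hardness, take a 3-CNF formula. Let $\mathbf C$ contain one binary RV for each occurrence of a variable, and let $V,W$ be two further binary RVs. The root is a sum of two products $P_0$ and $P_1$, where $P_i$ has the indicators of $V=i$ and $W=i$ among its children.

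For each variable, $P_0$ has a further child. It is a sum of two products of indicators, which set all occurrences of the variable to 0 or all to 1. For each clause, $P_1$ has a further child. It is a sum of seven products of indicators, one for each assignment to the three occurrences that satisfies the clause. This SPN is complete and decomposable and has depth four.

Exactly the switches at the root change $V$ and $W$. The two branches share no sums, so any tree of $P_0$ and any tree of $P_1$ form such a switch. No member of $\mathbf C$ reveals it exactly when the two trees assign the same values to $\mathbf C$. These values are then consistent across occurrences and satisfy every clause. Hence $V$ and $W$ are separated by $\mathbf C$ if and only if the formula is unsatisfiable. ∎
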